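\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\ocm}{\mathbf{p}}
\newcommand{\pure}{\mathrm{pure}}
\newcommand{\ind}{\mathbf{1}}

\title{On a Quantile Proof of the Equivalence Between Policy-Profile Mixtures and Coordination Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperative team can randomize jointly by drawing a decentralized policy-profile before play begins, or by following a coordinator who draws prescriptions as the common observations arrive. For a system with a Borel hidden state and finite observations and actions, Khan and Subramanian showed that the two methods reach the same infinite-horizon occupation measures. We give a short, self-contained proof. For each common history, order the sequences of prescriptions lexicographically and take the $z$-quantile of their law. For fixed $z$ these quantiles extend one another, so they form a decentralized pure policy-profile, and a uniform $z$ gives the required mixture. This step removes the compactness and limit arguments of the original proof. It also replaces both the infinite product measure and the recursive elimination of past prescriptions in a proof through Kuhn's theorem. The same lemma yields the other two equivalence theorems of Khan and Subramanian, and it allows countably many common observations.
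\end{abstract}

\section{Introduction}\label{sec:intro}
The common information approach of Nayyar, Mahajan and Teneketzis~\cite{nmt} turns a decentralized team into a single decision maker. This \emph{coordinator} sees the common observations and tells each agent how to act on her private history. Pure coordination policies are equivalent to decentralized pure policy-profiles. The nontrivial direction eliminates the coordinator's past prescriptions by recursive substitution~\cite[Proposition~3]{nmt}. When the team faces constraints, however, pure policies may be suboptimal, and one needs an equivalence for randomized policies. Khan and Subramanian~\cite{ks} supplied it. Their main result is that five classes have the same occupation measures: joint mixtures of pure policy-profiles, joint mixtures of behavioral policy-profiles, behavioral coordination policies, mixtures of pure coordination policies, and mixtures of behavioral coordination policies.

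Two routes to this result are available. The route laid out in~\cite{ks}, with details deferred to~\cite{thesis}, makes each class a compact metric space, proves that occupation measures vary continuously, and passes to the limit from approximate or finite-horizon matches.\footnote{This description follows the roadmap in~\cite[Section~II-C]{ks}. We have not consulted~\cite{thesis}. Statement numbers for~\cite{nmt,ks,tang} refer to the arXiv versions.} The shortest route known to us combines the pure equivalence with Kuhn's theorem~\cite{kuhn} for the coordinator. Tang et al.~\cite[Lemmas~1 and~2]{tang} argue in this way for finite models with a finite horizon, and Carminati et al.~\cite{carminati} give a related reduction for finite team games. For an infinite horizon, this route needs the infinite version of Kuhn's theorem~\cite{aumann}. It samples independently at each of the coordinator's infinitely many histories, and then converts the sampled policy by recursive substitution. In this paper, one explicit formula does the work of both steps. The contributions are as follows:
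\begin{itemize}
\item[\textit{i})] Section~\ref{sec:model} uses lexicographic quantiles to write any randomized policy of one controller as a mixture of pure policies that ignore her past outputs (Lemma~\ref{lem:main}). Section~\ref{sec:dec} applies this to each agent and recovers~\cite[Theorems~3 and~4]{ks} for countable observations (Theorems~\ref{thm:product} and~\ref{thm:joint}).
\item[\textit{ii})] Section~\ref{sec:coord} applies the same lemma to the coordinator and obtains the equality of all five classes (Theorem~\ref{thm:main}). This contains~\cite[Theorem~5 and Proposition~3(B)]{ks}, and only the private observations need be finite.
\end{itemize}

The ingredients are classical. Lemma~\ref{lem:main} is a form of Kuhn's theorem, stated with the realization plans of~\cite{km,vs}, and its part~(A) is Kuhn's conditioning argument. The nested intervals in part~(B) are those of arithmetic coding~\cite{ct} and of the interval algorithm of Han and Hoshi~\cite{hh}. Describing a mixed strategy through a uniform seed goes back to Aumann~\cite{aumann}, and Main and Randour~\cite{mr} cut the unit interval to convert between kinds of finite-memory strategies. Mixture representations for teams appear in~\cite{ys}. What we add is the observation that these intervals, built on sequences of prescriptions, lead from any mixture of coordination policies straight to decentralized pure policy-profiles. None of the cited results is used in the proofs.

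\section{System Model and Preliminaries}\label{sec:model}

\subsection{System Model}
We work in the model of~\cite{ks}, with agents $n\in[N]=\{1,\dots,N\}$ and time-steps $t=1,2,\dots$.
\begin{itemize}
\item \textbf{States}: The hidden state $S_t$ lies in a topological space $\mc S$ with its Borel $\sigma$-algebra.
\item \textbf{Observations}: The joint-observation $O_t$ lies in a countable set $\mc O=\prod_{n=0}^N\mc O^{(n)}$. Everyone sees $O_t^{(0)}$, and only agent $n$ sees $O_t^{(n)}$.
\item \textbf{Actions}: The joint-action $A_t$ lies in a nonempty finite set $\mc A=\prod_{n=1}^N\mc A^{(n)}$.
\item \textbf{Dynamics}: The pair $(S_1,O_1)$ has law $P_1$. Given the past, $(S_{t+1},O_{t+1})$ is drawn from a transition kernel $P(S_t,A_t,\cdot,\cdot)$.
\item \textbf{Histories}: The joint-history is $H_t=(O_{1:t},A_{1:t-1})$ and the common history is $O^{(0)}_{1:t}$. As in~\cite[Remark~3]{ks}, the private history of agent $n$ is $H_t^{(n)}=(O^{(n)}_{1:t},A^{(n)}_{1:t-1})$. Its set of values is $\mc H_t^{(n)}$.
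\end{itemize}
The costs and constraints of~\cite{ks} do not enter the equivalence theorems, so we omit them. We write $M_1(X)$ for the Borel probability measures on $X$, and identify a point of $X$ with its point mass. Under a \emph{mixture}, the policy is drawn once, before time $1$ and independently of $(S_1,O_1)$.

\subsection{Preliminaries}
\noindent\textit{Roadmap of technical results:} Each agent is a controller who reads inputs and writes outputs, and so is the coordinator. We prove one lemma about such a controller, with no reference to the dynamics. Formulas~\eqref{eq:dec} and~\eqref{eq:coord} then transfer it to occupation measures.

Fix a countable input set $\mc Y$ and nonempty finite output sets $\mc B_1,\mc B_2,\dots$. Below, $y\in\mc Y^t$ and $b\in\mc B_1\times\dots\times\mc B_t$ are words of the same length $t\ge0$. For $t\ge1$, deleting their last letters gives $y^-$ and $b^-$.

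\begin{dfn}[Policies and Plans]\label{dfn:plan}
A \emph{policy} $w$ assigns a distribution $w(\cdot\mid y,b^-)$ on $\mc B_t$ to each pair $(y,b^-)$ with $t\ge1$. It is \emph{pure} if all these distributions are point masses. A pure policy is \emph{input-only} if its output is a function $f(y)$ of $y$ alone. We denote these three sets of policies by $\mc W\supseteq\mc W_\pure\supseteq\mc F$. The \emph{plans} of $w\in\mc W$ and of $\nu\in M_1(\mc W)$ are
\[
r_w(y,b):=\prod_{k=1}^t w(b_k\mid y_{1:k},b_{1:k-1}),
\qquad
r_\nu(y,b):=\int r_w(y,b)\,\nu(dw).
\]
\end{dfn}

Here $\mc W$ is a countable product of simplices with the product topology. Its Borel sets are therefore generated by the coordinates, and $\mc W_\pure$ and $\mc F$ are closed subsets. The number $r_\nu(y,b)$ is the probability of writing $b$ when the fixed word $y$ is fed in. Summing out the last factor shows that every plan $r$ satisfies
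\begin{equation}\label{eq:flow}
r(\varnothing,\varnothing)=1,
\qquad
\sum_{\beta\in\mc B_t}r(y,b^-\beta)=r(y^-,b^-).
\end{equation}

\begin{lem}\label{lem:main}
Let $\nu\in M_1(\mc W)$.
\begin{enumerate}
\item[(A)] There is a policy $w\in\mc W$ with $r_w=r_\nu$.
\item[(B)] There is a Borel map $z\mapsto f_{\nu,z}$ from $[0,1)$ to $\mc F$ with $\int_0^1 r_{f_{\nu,z}}\,dz=r_\nu$. For single policies $\nu=w$, the map $(w,z)\mapsto f_{w,z}$ is jointly Borel.
\end{enumerate}
Hence $\mc W$, $M_1(\mc F)$, $M_1(\mc W_\pure)$ and $M_1(\mc W)$ have the same set of plans.
\end{lem}

\begin{proof}
Write $r=r_\nu$.

(A) Set $w(b_t\mid y,b^-):=r(y,b)/r(y^-,b^-)$, and use the uniform distribution where the denominator vanishes. By~\eqref{eq:flow}, $w$ is a policy, and $r(y,b)=r(y^-,b^-)\,w(b_t\mid y,b^-)$ in both cases. Iterating gives $r=r_w$.

(B) Fix an order on each $\mc B_t$, and order words of equal length lexicographically. Define
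\[
L(y,b):=\sum_{b'<b}r(y,b'),
\qquad
I(y,b):=\big[L(y,b),\;L(y,b)+r(y,b)\big).
\]
A word precedes $b$ if its first $t-1$ letters precede $b^-$, or if it is $b^-\beta$ with $\beta<b_t$. So~\eqref{eq:flow} gives
\[
L(y,b)=L(y^-,b^-)+\sum_{\beta<b_t}r(y,b^-\beta),
\]
and the intervals $I(y,b^-\beta)$, $\beta\in\mc B_t$, partition $I(y^-,b^-)$ (empty intervals are allowed). Since $I(\varnothing,\varnothing)=[0,1)$, for each $z\in[0,1)$ and each $y$ there is exactly one word $b=q_z(y)$ with $z\in I(y,b)$, and $q_z(y)$ extends $q_z(y^-)$.

Let $f_{\nu,z}(y)$ be the last letter of the quantile $q_z(y)$. Because the quantiles extend one another, this input-only policy writes the whole word $q_z(y)$ on input $y$. That is,
\begin{equation}\label{eq:indicator}
r_{f_{\nu,z}}(y,b)=\ind[z\in I(y,b)],
\end{equation}
which integrates to $r(y,b)$. The condition $f_{\nu,z}(y)=\beta$ says that $z$ lies in one of the finitely many intervals $I(y,b)$ with $b_t=\beta$. When $\nu=w$, their endpoints are polynomials in the coordinates of $w$. This proves both measurability claims.

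Finally, all four classes lie in $M_1(\mc W)$. Every plan of that class is attained in $\mc W$ by~(A), and in $M_1(\mc F)\subseteq M_1(\mc W_\pure)$ by the law of $f_{\nu,z}$ for uniform $z$.
\end{proof}

\subsection{Occupation Measures}
Let $\mathbb P^{(x)}$ be the law of the system when the team uses a policy or mixture $x$. The \emph{occupation measure} $\ocm(x)$ is the family of probabilities
\[
\mathbb P^{(x)}(h_t,a_t):=\mathbb P^{(x)}(H_t=h_t,\,A_t=a_t),
\]
over all $t$, $h_t$ and $a_t$. For a class $X$, put $\ocm(X):=\{\ocm(x):x\in X\}$. In~\cite{ks}, $\ocm$ is written $\ocm_\infty^{(1)}$. The version with horizon $T$ and discount factor $\alpha$ is obtained on multiplying by $\alpha^{t-1}\ind[t\le T]$, so each equality below holds for it as well.

No policy looks at the state. Hence, when the states are integrated out of the product of kernels that defines $\mathbb P^{(x)}(h_t,a_t)$, the policy factors come out of the integral. What remains is
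\[
\kappa(h_t):=\int_{\mc S^t}P_1(ds_1,o_1)\prod_{k=2}^t P(s_{k-1},a_{k-1},ds_k,o_k),
\]
which does not depend on $x$.

\section{Decentralized Policy-Profiles and their Mixtures}\label{sec:dec}

\subsection{System Model}
\begin{dfn}[Decentralized Policy-Profiles]
Agent $n$ is the controller of Definition~\ref{dfn:plan} with $\mc Y=\mc O^{(0)}\times\mc O^{(n)}$ and $\mc B_t=\mc A^{(n)}$. Her policies and pure policies form the sets $\mc U^{(n)}$ and $\mc U^{(n)}_\pure$. The \emph{behavioral} and \emph{pure policy-profiles} are the elements of $\mc U:=\prod_n\mc U^{(n)}$ and $\mc U_\pure:=\prod_n\mc U^{(n)}_\pure$.
\end{dfn}
A \emph{joint mixture} is any $\mu\in M_1(\mc U)$. A tuple in $\prod_n M_1(\mc U^{(n)})$ stands for the \emph{product mixture} $\bigotimes_n\mu^{(n)}$. Given the profile and the joint-history, the agents draw their actions independently, so
\begin{equation}\label{eq:dec}
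\mathbb P^{(\mu)}(h_t,a_t)=\kappa(h_t)\int_{\mc U}\prod_{n=1}^N r_{u^{(n)}}\big(o^{(0,n)}_{1:t},a^{(n)}_{1:t}\big)\,\mu(du),
\end{equation}
where $o_k^{(0,n)}=(o_k^{(0)},o_k^{(n)})$.

\subsection{Structural Results}
\begin{thm}\label{thm:product}
Product mixtures and behavioral policy-profiles are equivalent:
\[
\ocm(\mc U)=\ocm\Big(\prod_{n=1}^N M_1(\mc U^{(n)})\Big)=\ocm\Big(\prod_{n=1}^N M_1(\mc U^{(n)}_\pure)\Big).
\]
\end{thm}
\begin{proof}
For a product mixture, the integral in~\eqref{eq:dec} is the product of the $N$ plans $r_{\mu^{(n)}}$. By Lemma~\ref{lem:main}, each agent has the same plans available in all three classes.
\end{proof}

\begin{thm}\label{thm:joint}
Joint mixtures of behavioral and of pure policy-profiles are equivalent:
\[
\ocm(M_1(\mc U))=\ocm(M_1(\mc U_\pure)).
\]
\end{thm}
\begin{proof}
The inclusion $\supseteq$ holds because $\mc U_\pure\subseteq\mc U$. Conversely, let $\mu\in M_1(\mc U)$. Draw $u\sim\mu$ and uniform $z_1,\dots,z_N\in[0,1)$, all independently. Let $\mu'\in M_1(\mc U_\pure)$ be the law of the profile $(f_{u^{(n)},z_n})_{n\in[N]}$, which is measurable by Lemma~\ref{lem:main}(B). In~\eqref{eq:dec} for $\mu'$, integrate over $z_1,\dots,z_N$ first. By Lemma~\ref{lem:main}(B), the $n$th factor becomes $r_{u^{(n)}}$, and we obtain~\eqref{eq:dec} for $\mu$.
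\end{proof}

\section{Coordination Policies and their Mixtures}\label{sec:coord}
This section needs one more hypothesis. It is weaker than~\cite[Assumption~3]{ks}, which also requires $\mc O^{(0)}$ to be finite.
\begin{assumption}[Finite Private Observations]\label{assmp:finite}
The sets $\mc O^{(1)},\dots,\mc O^{(N)}$ are finite.
\end{assumption}

\subsection{System Model}
A \emph{prescription} for time $t$ is a tuple $\gamma_t$ of maps $\gamma_t^{(n)}:\mc H_t^{(n)}\to\mc A^{(n)}$, $n\in[N]$. When it is issued, agent $n$ plays $\gamma_t^{(n)}(H_t^{(n)})$. By Assumption~\ref{assmp:finite}, the set $\mc G_t$ of prescriptions is finite.

\begin{dfn}[Coordination Policies]
The coordinator is the controller of Definition~\ref{dfn:plan} with $\mc Y=\mc O^{(0)}$ and $\mc B_t=\mc G_t$. Thus she draws each prescription given the common history and her earlier prescriptions. Her policies are the \emph{behavioral coordination policies} and form the set $\mc V$. The pure ones form $\mc V_\pure$, and in this section $\mc F$ denotes the input-only ones.
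\end{dfn}
For $\nu\in M_1(\mc V)$, summing over the prescriptions issued gives
\begin{equation}\label{eq:coord}
\mathbb P^{(\nu)}(h_t,a_t)=\kappa(h_t)\sum_{\gamma_{1:t}}r_\nu\big(o^{(0)}_{1:t},\gamma_{1:t}\big)\prod_{k=1}^t\prod_{n=1}^N\ind\big[\gamma_k^{(n)}(h_k^{(n)})=a_k^{(n)}\big].
\end{equation}

\subsection{Structural Results}
We can now prove the main theorem.
\begin{thm}\label{thm:main}
Under Assumption~\ref{assmp:finite},
\[
\ocm(\mc V)=\ocm(M_1(\mc V))=\ocm(M_1(\mc V_\pure))=\ocm(M_1(\mc U_\pure))=\ocm(M_1(\mc U)),
\]
and this set is convex.
\end{thm}
\begin{proof}
By~\eqref{eq:coord}, $\ocm(\nu)$ depends on $\nu$ only through its plan. So, by Lemma~\ref{lem:main}, the first three sets all equal $\ocm(M_1(\mc F))$.

An element $f\in\mc F$ is an arbitrary table of actions
\[
f\big(o^{(0)}_{1:k}\big)^{(n)}\big(h_k^{(n)}\big)\in\mc A^{(n)},
\]
with one entry for each agent, time, common history and private history. A pure policy-profile is exactly such a table, and in both spaces the entries generate the Borel sets. For a single table, both~\eqref{eq:dec} and~\eqref{eq:coord} equal $\kappa(h_t)$ if the displayed entry is $a_k^{(n)}$ for all $n$ and all $k\le t$, and both vanish otherwise. Integrating over tables gives $\ocm(M_1(\mc F))=\ocm(M_1(\mc U_\pure))$.

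The last equality is Theorem~\ref{thm:joint}. Convexity holds because~\eqref{eq:dec} is affine in $\mu$.
\end{proof}

\begin{rem}[Comparison with the route through Kuhn's theorem]
Written out for Theorem~\ref{thm:main}, the argument of~\cite{tang} has four parts:
\begin{enumerate}
\item[(a)] conditioning, to pass from a mixture to a behavioral policy;
\item[(b)] an infinite product measure over the coordinator's histories, depending measurably on the behavioral policy, to pass to $M_1(\mc V_\pure)$;
\item[(c)] recursive substitution, with checks that it is measurable and leaves the play unchanged, to pass from $\mc V_\pure$ to $\mc U_\pure$;
\item[(d)] reading a pure policy-profile as a coordination policy.
\end{enumerate}
Our proof keeps the immediate parts (a) and (d), and replaces (b) and (c) together by~\eqref{eq:indicator}. One uniform number serves all histories, so no extension theorem is needed to build the mixture. The quantile is a function of the common history from the outset, so there are no past prescriptions to eliminate. For the single equality $\ocm(M_1(\mc V_\pure))=\ocm(M_1(\mc U_\pure))$, parts (c) and (d) also give a short proof. The saving is in the full statement, which includes behavioral policies.
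\end{rem}

The explicit formula also bounds the size of the mixture. The next statement is not needed for Theorem~\ref{thm:main}. It is a team analogue of known small-support results for extensive games~\cite{km} and Markov decision processes~\cite{fr}.

\begin{cor}\label{cor:support}
Let Assumption~\ref{assmp:finite} hold, and let $v\in\mc V$ and $T\le\infty$. Let $m$ be the sum of $|\operatorname{supp}v(\cdot\mid y,b^-)|-1$ over the coordinator's histories $(y,b^-)$ at times $t\le T$ with $r_v(y^-,b^-)>0$. If $m<\infty$, then some mixture of at most $m+1$ pure policy-profiles has the same occupation measure as $v$ at all times $t\le T$.
\end{cor}
\begin{proof}
Each such history cuts $I(y^-,b^-)$ at $|\operatorname{supp}v(\cdot\mid y,b^-)|-1$ interior points. All these cuts divide $[0,1)$ into at most $m+1$ half-open cells. For words of length at most $T$, the right side of~\eqref{eq:indicator} is constant on each cell. Choose one $z$ in each cell and give the profile $f_{v,z}$ the length of that cell as its weight. This mixture has plan $r_v$ up to time $T$, and~\eqref{eq:coord} finishes the proof.
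\end{proof}

\section{Conclusion}\label{sec:conclusion}
We derived the equivalence theorems of~\cite{ks} from one lemma about a single controller: \textit{i}) product mixtures match behavioral policy-profiles (Theorem~\ref{thm:product}); \textit{ii}) joint mixtures need only pure policy-profiles (Theorem~\ref{thm:joint}); and \textit{iii}) with finite private observations, joint mixtures match behavioral coordination policies and mixtures of coordination policies (Theorem~\ref{thm:main}). The conversions are explicit and do not depend on the initial law or the transition kernel. In particular, a team can implement any mixture of coordination policies by sharing one uniform number at the start and acting deterministically thereafter.

\begin{thebibliography}{99}
\bibitem{nmt} A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~7, pp.~1644--1658, 2013. arXiv:1209.1695.

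\bibitem{ks} N.~Khan and V.~G. Subramanian, ``On equivalence between decentralized policy-profile mixtures and behavioral coordination policies in multi-agent systems,'' arXiv:2504.12635, 2025.

\bibitem{thesis} N.~Khan, Ph.D. dissertation, University of Michigan, 2025. Reference~13 of~\cite{ks}.

\bibitem{kuhn} H.~W. Kuhn, ``Extensive games and the problem of information,'' in \emph{Contributions to the Theory of Games II}, pp.~193--216, Princeton University Press, 1953.

\bibitem{tang} D.~Tang, H.~Tavafoghi, V.~Subramanian, A.~Nayyar, and D.~Teneketzis, ``Dynamic games among teams with delayed intra-team information sharing,'' \emph{Dynamic Games and Applications}, vol.~13, 2023. arXiv:2102.11920.

\bibitem{carminati} L.~Carminati, F.~Cacciamani, M.~Ciccone, and N.~Gatti, ``A marriage between adversarial team games and 2-player games: Enabling abstractions, no-regret learning, and subgame solving,'' in \emph{Proc. ICML}, PMLR~162, 2022. arXiv:2206.09161.

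\bibitem{aumann} R.~J. Aumann, ``Mixed and behavior strategies in infinite extensive games,'' in \emph{Advances in Game Theory}, pp.~627--650, Princeton University Press, 1964.

\bibitem{km} D.~Koller and N.~Megiddo, ``Finding mixed strategies with small supports in extensive form games,'' \emph{Int. J. Game Theory}, vol.~25, pp.~73--92, 1996.

\bibitem{vs} B.~von Stengel, ``Efficient computation of behavior strategies,'' \emph{Games and Economic Behavior}, vol.~14, no.~2, pp.~220--246, 1996.

\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{hh} T.~S. Han and M.~Hoshi, ``Interval algorithm for random number generation,'' \emph{IEEE Trans. Inform. Theory}, vol.~43, no.~2, pp.~599--611, 1997.

\bibitem{mr} J.~C.~A. Main and M.~Randour, ``Different strokes in randomised strategies: Revisiting Kuhn's theorem under finite-memory assumptions,'' arXiv:2201.10825, 2022.

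\bibitem{ys} S.~Y\"uksel and N.~Saldi, ``Convex analysis in decentralized stochastic control, strategic measures and optimal solutions,'' arXiv:1609.07685, 2016.

\bibitem{fr} E.~A. Feinberg and U.~G. Rothblum, ``Splitting randomized stationary policies in total-reward Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~37, no.~1, pp.~129--153, 2012.
\end{thebibliography}

\end{document}
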